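\documentclass[runningheads,a4paper]{llncs}
\usepackage{amssymb,amsmath}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\inner}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\lVert#1\rVert}

\begin{document}

\title{Symmetric LSH, the Grothendieck Constant\\ of a Graph and the Vector Chromatic Number}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
When similarities are given on the edges of a graph $G$, the loss in the semidefinite relaxation of symmetric clustering is the Grothendieck constant $K(G)$. We prove that $K(G)\geq c\sqrt{\log\chi_v(G)}$ for every graph, where $\chi_v$ is the vector chromatic number, and that the square root is optimal. We also determine the cost of hashing a random Gram matrix.

\medskip\noindent\textbf{Keywords:} Clustering, LSH, Grothendieck Constant, Vector Coloring
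\end{abstract}

\section{Introduction}

Semidefinite relaxations are a standard way of handling the convex hull of clusterings, and one would like to know when they are tight. Neyshabur, Makarychev and Srebro \cite{NMS} showed that the max-norm captures the convex hull of asymmetric clusterings, and hence asymmetric locality sensitive hashing (LSH), up to a constant factor. They also showed that this fails in the symmetric case. The two cases are the extremes of one problem: the pairs being compared form a bipartite graph in the first and a complete graph in the second. We ask which property of this graph forces the relaxation to fail.

In section \ref{s:graph} we define LSH along the edges of a graph $G$. The loss in the relaxation is then the Grothendieck constant $K(G)$ of Alon, Makarychev, Makarychev and Naor \cite{AMMN}. They bounded it from below using the clique number and from above using the Lov\'asz number $\vartheta(\overline G)$, and asked what lower bound $\vartheta(\overline G)$ guarantees. Two recent preprints \cite{Quant,Env} give negative answers. In particular, $K(G)$ can stay bounded while $\vartheta(\overline G)\to\infty$ \cite{Env}. In section \ref{s:vector} we turn to the vector chromatic number $\chi_v(G)$, whose definition differs from that of $\vartheta(\overline G)$ only in having inequalities in place of equalities.

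Our main result (Theorem \ref{thm:main} in section \ref{s:main}) is that this change reverses the answer:
\[
\inf\{K(G)\;:\;\chi_v(G)\geq k\}=\Theta\big(\sqrt{\log k}\big).
\]
The relaxation therefore fails on every graph that is far from bipartite in the spectral sense, whether or not the graph has cliques or expansion. For edge-transitive graphs, $K(G)$ is bounded if and only if $\vartheta(\overline G)$ is. The hard similarities in the proof are random Gram matrices. In appendix \ref{s:random} we return to the complete graph, where \cite{NMS} began the study of such matrices, and determine how well they can be hashed.

Throughout, $c$ and $C$ denote positive absolute constants. Graphs are finite and simple and have at least one edge.

\section{Hashing Along the Edges of a Graph}
\label{s:graph}

\subsection{$\alpha$-LSH on a Graph}

Let $G=(V,E)$ be a graph and $Z:E\to\RR$ a similarity. We write $\alpha_G(Z)$ for the least $\alpha\geq0$ for which there is a random hash function $h:V\to\{\pm1\}$ with
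\begin{equation}\label{eq:lsh}
\alpha\,\EE[h(x)h(y)]=Z(x,y)\qquad\text{for all }xy\in E.
\end{equation}
We may equally allow $h$ to take values in $[-1,1]$, since the values can be rounded independently without changing \eqref{eq:lsh}. In particular, \eqref{eq:lsh} can be achieved for every $\alpha\geq\alpha_G(Z)$. The function $\alpha_G$ is positively homogeneous, and mixing two schemes shows that it is subadditive.

\smallskip\noindent\textbf{Claim 1.} \emph{If $G$ has maximum degree at most $\Delta$, then $\alpha_G(Z)\leq 2\Delta\max_E|Z|$.}
\begin{proof}
Assume $\max_E|Z|=1$ and split $E$ into at most $2\Delta$ matchings. Given one matching, assign to each matched pair two unbiased signs with correlation $Z(x,y)$, and to each unmatched vertex an unbiased sign, all independently. This realizes $Z$ on the matching and $0$ on every other edge. Now use subadditivity. \qed
\end{proof}

\subsection{The Grothendieck Constant}

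The semidefinite relaxation replaces $h(x)h(y)$ by an inner product of unit vectors. Its loss is
\[
K(G)=\sup\big\{\alpha_G(Z)\;:\;Z(x,y)=\inner{u_x,u_y}\text{ for unit vectors }u_x\big\}\geq1.
\]
By the separation theorem, $K(G)$ is the largest integrality gap of this relaxation for maximizing $\sum_{xy\in E}A(x,y)h(x)h(y)$, over all real weights $A$. That is the definition in \cite{AMMN}, where it is shown that
\begin{equation}\label{eq:ammn}
c\log\omega(G)\;\leq\;K(G)\;\leq\;C\log\vartheta(\overline G).
\end{equation}
Here $\omega$ is the clique number. For bipartite graphs, Grothendieck's inequality gives $K(G)<2$ \cite{Krivine}. Alon and Berger \cite{AB} proved logarithmic lower bounds for random graphs, and for regular graphs all of whose nontrivial eigenvalues are small in absolute value.

The upper bound in \eqref{eq:ammn} cannot be reversed in general. There are triangle-free graphs with $\vartheta(\overline G)=t$ and $K(G)=o(\log t)$ \cite{Quant}, and the least asymptotic value of $K(G)$ as $\vartheta(\overline G)\to\infty$ is the classical Grothendieck constant \cite{Env}.

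\subsection{Generalized $\alpha$-LSH}

The Generalized $\alpha$-LSH of \cite{NMS} allows any alphabet and a shift. Let $\kappa_h(x,y)=1$ if $h(x)=h(y)$ and $\kappa_h(x,y)=-1$ otherwise. On a graph, the requirement is that $\alpha\EE[\kappa_h]=Z+\theta$ on $E$ for some $\theta\in\RR$. Let $\hat K(G)$ be the analogue of $K(G)$ for such schemes. The next claim shows that our main result applies to them too.

\smallskip\noindent\textbf{Claim 2.} $\hat K(G)\leq K(G)\leq4\hat K(G)+2$.
\begin{proof}
The first inequality is immediate. Let $\alpha>\hat K(G)$ and let $Z$ be a Gram matrix of unit vectors. It has a generalized scheme with parameter exactly $\alpha$, since we can mix in a constant hash function. As in \cite{NMS}, send the letters of the alphabet to independent random signs. The resulting binary hash satisfies $2\alpha\EE[h(x)h(y)]=Z(x,y)+\theta'$. Its correlations lie in $[0,1]$, so $-1\leq\theta'\leq2\alpha+1$. Adding the constant hash with weight $2\alpha+1-\theta'$ gives $\alpha_G(Z+2\alpha+1)\leq4\alpha+2$.

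Apply this to the Gram matrix $\sigma_x\sigma_yZ(x,y)$, where $\sigma\in\{\pm1\}^V$, and multiply the hash by $\sigma$. We get $\alpha_G(Z+(2\alpha+1)\sigma\sigma^\top)\leq4\alpha+2$. Averaging over $\sigma$ removes the second term. \qed
\end{proof}

\section{Vector Colorings}
\label{s:vector}

The \emph{vector chromatic number} $\chi_v(G)$ \cite{KMS} is the least real $k\geq2$ for which there are unit vectors with $\inner{v_x,v_y}\leq-1/(k-1)$ on every edge. Requiring equality on every edge gives $\vartheta(\overline G)$, and
\[
\omega(G)\leq\chi_v(G)\leq\vartheta(\overline G)\leq\chi(G).
\]
We use the known spectral description of $\chi_v$ \cite{Galtman,Bilu} in the following form.

\smallskip\noindent\textbf{Claim 3.} \emph{Let $\varepsilon=1/(\chi_v(G)-1)$. There is a Markov chain $P$ on a subset of $V$, reversible with respect to a positive distribution $\pi$, which moves only along edges and has spectrum in $[-\varepsilon,1]$.}
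\begin{proof}
By the minimax theorem there is a symmetric distribution $\mu$ on ordered edges such that the minimum of $\sum\mu(x,y)\inner{v_x,v_y}$ over unit vectors is $-\varepsilon$. By semidefinite duality there is a diagonal matrix $D$ of trace $\varepsilon$ with $\mu+D\succeq0$. Discard the vertices with $D(x,x)=0$, whose rows in $\mu$ vanish, and put $A=D^{-1/2}\mu D^{-1/2}\succeq-I$. Testing on $D^{1/2}\mathbf1$ shows that the top eigenvalue $\lambda$ of $A$ is at least $1/\varepsilon$. Restrict $A$ to an irreducible block with top eigenvalue $\lambda$, and let $p>0$ be its unit Perron vector. Take $\pi_x=p_x^2$ and $P(x,y)=A(x,y)p_y/(\lambda p_x)$. \qed
\end{proof}

Unlike $\vartheta(\overline G)$, the vector chromatic number gives no upper bound on $K(G)$. Let $U_t$ be the noise operator on $\{\pm1\}^N$ that multiplies the coordinates by independent signs of mean $t$. It has eigenvalue $t^j$ on the characters of degree $j$.

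\smallskip\noindent\textbf{Claim 4.} \emph{$K(G)$ is unbounded on graphs with $\chi_v(G)\leq3$.}
\begin{proof}
Suppose that $K(G)\leq K$ for all such graphs, and let $Z$ be a $q\times q$ Gram matrix of unit vectors. On $\{\pm1\}^N\times[q]$, join $(x,a)$ to $(y,b)$ when $\inner{x,y}\leq-N/2$. This graph has $\chi_v\leq3$, so some $h$ satisfies $K\EE[h(x,a)h(y,b)]=Z(a,b)$ on its edges.

The polynomials $\Phi_N(t)=K\EE\inner{h(\cdot,a),U_th(\cdot,b)}$ are bounded by $K$ on the complex unit disc. For $-1<t<-1/2$ they converge to $Z(a,b)$ as $N\to\infty$. By Vitali's theorem, $\Phi_N(0)\to Z(a,b)$ as well. But $\Phi_N(0)=K\EE[\bar h(a)\bar h(b)]$, where $\bar h(a)\in[-1,1]$ is the average of $h(\cdot,a)$. So the complete graph on $q$ vertices has Grothendieck constant at most $K$ for every $q$, contradicting \eqref{eq:ammn}. \qed
\end{proof}

\section{The Grothendieck Constant and Vector Colorings}
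\label{s:main}

\subsection{A Tight Lower Bound}

\begin{theorem}\label{thm:main}
(a) Every graph $G$ satisfies
\[
K(G)\geq c\sqrt{\log\chi_v(G)}.
\]
(b) For every integer $k\geq2$ there is a graph $G$ of maximum degree at most $4096k^3$ with $\chi_v(G)>k$ and $K(G)\leq C\sqrt{\log k}$.
\end{theorem}

We note three consequences. First, if $G$ is edge-transitive, averaging the Gram matrix of a vector coloring over the automorphisms gives $\chi_v(G)=\vartheta(\overline G)$. For such graphs the question of \cite{AMMN} thus has a positive answer:
\[
c\sqrt{\log\vartheta(\overline G)}\;\leq\;K(G)\;\leq\;C\log\vartheta(\overline G).
\]

Second, $\chi_v(G)\geq1+\lambda_{\max}/|\lambda_{\min}|$ for the extreme adjacency eigenvalues \cite{Bilu}, so every graph satisfies
\[
K(G)\geq c\sqrt{\log\big(1+\lambda_{\max}/|\lambda_{\min}|\big)}.
\]
In contrast to \cite{AB}, nothing is assumed about the second eigenvalue.

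Third, rounding a vector coloring with a random hyperplane cuts each edge with probability at least $\frac12+\frac1{\pi(\chi_v-1)}$. So if $G$ has a subgraph in which no cut contains more than a fraction $\frac12+\delta$ of the edges, then $K(G)\geq c\sqrt{\log(1/\delta)}$.

\paragraph{Ideas of the Proofs.}
The lower bound for cliques in \cite{AMMN} uses the fact that a bounded, nearly linear function on a high-dimensional sphere is small. In \cite{AB} it is transferred to pseudo-random graphs by splitting the vertices into classes. We also label the vertices by points of a sphere, but we average the hash function over the neighbors of each vertex separately. The bound on the least eigenvalue forces these local averages to be nearly linear in the label.

For (b) we use truncated Gaussian projections, as in \cite{CW,AMMN}, but first pass them through a Chebyshev polynomial of degree $m$. Truncation then causes an error of only $e^{-cm^2}$, while the nonlinear terms can be cancelled at a cost of $m$. These two effects are familiar from Pisier's upper bound \cite{Pisier} and Bourgain's lower bound \cite{Bourgain} for the Rademacher projection.

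\subsection{Proofs}

We use the contraction principle \cite[Theorem 4.12]{LT}: for a bounded set $T\subset\RR^n$ and independent uniform signs $\sigma_i$,
\begin{equation}\label{eq:contr}
\EE\sup_{t\in T}\Big|\sum_i\sigma_i|t_i|\Big|\leq2\,\EE\sup_{t\in T}\Big|\sum_i\sigma_it_i\Big|.
\end{equation}

\paragraph{The Lower Bound.}
Let $P,\pi,\varepsilon$ be as in Claim 3. Inner products and norms of functions of a vertex are taken with respect to $\pi$.

\begin{lemma}\label{lem:chain}
(i) Every function $F$ satisfies $\norm{PF}_2^2\leq(1-\varepsilon)\inner{F,PF}+\varepsilon\norm{F}_2^2$.

\noindent(ii) If the $\xi_x$ are independent, with mean zero and variance at most $q$, then
\[
\EE\norm{P\xi}_2^2\leq q\varepsilon
\qquad\text{and}\qquad
\EE\sup_{\norm{g}_\infty\leq1}\sum_x\pi_x\xi_x\,|Pg(x)|\leq3\sqrt{q\varepsilon}.
\]
\end{lemma}
\begin{proof}
Part (i) says that $(I-P)(P+\varepsilon I)\succeq0$. Apply it to the indicator of a vertex $y$. Since $P(y,y)=0$, we get $P^2(y,y)\leq\varepsilon$. By reversibility,
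\[
\EE\norm{P\xi}_2^2\leq q\sum_{x,y}\pi_xP(x,y)^2=q\sum_y\pi_yP^2(y,y)\leq q\varepsilon.
\]
Let $\zeta=\xi-\xi'$, where $\xi'$ is an independent copy of $\xi$. By Jensen's inequality, replacing $\xi$ by $\zeta$ does not decrease the expected supremum. The $\zeta_x$ are independent and symmetric, so we may condition on their absolute values and apply \eqref{eq:contr} with $t_x=\pi_x|\zeta_x|Pg(x)$. This bounds the expected supremum by
\[
2\,\EE\sup_{\norm{g}_\infty\leq1}|\inner{\zeta,Pg}|=2\,\EE\norm{P\zeta}_1\leq2\sqrt{2q\varepsilon}\leq3\sqrt{q\varepsilon}.
\]
\qed
\end{proof}

Fix $d\geq1$. Take a $1$-net of the unit sphere of $\RR^d$ with at most $3^d$ points, and close it under sign changes and cyclic shifts of the coordinates. The resulting set $\Omega$ has size $q\leq d\,6^d\leq9^d$. Writing $\EE_w$ for the average over $w\in\Omega$, we have
\begin{equation}\label{eq:net}
\EE_w[ww^\top]=I/d,\qquad\max_{w\in\Omega}\inner{w,b}\geq|b|/2\quad\text{for all }b\in\RR^d.
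\end{equation}

Give the vertices independent uniform labels $u_x\in\Omega$, and put $K=K(G)$. Given the labels, draw $h:V\to\{\pm1\}$ so that
\[
\EE[h(x)h(y)\mid u]=\inner{u_x,u_y}/K\qquad\text{for all }xy\in E.
\]
Each value $h(x)$ may depend on all of the labels.

The functions $\phi_i(w)=\sqrt d\,w_i$, for $i\leq d$, are orthonormal on $\Omega$. Extend them to an orthonormal basis $\phi_1,\dots,\phi_q$, and define
\[
F_i(x)=h(x)\phi_i(u_x),\qquad b(x)=\big(PF_1(x),\dots,PF_d(x)\big)\in\RR^d.
\]
Then $\EE\norm{F_i}_2^2=1$. The ends of an edge have independent labels, so
\begin{equation}\label{eq:corr}
\EE\inner{F_i,PF_i}=\frac1K\big|\EE_w[\phi_i(w)w]\big|^2=
\begin{cases}1/(Kd)&\text{if }i\leq d,\\0&\text{if }i>d.\end{cases}
\end{equation}
Let $B=\EE\sum_x\pi_x|b(x)|$. For $w\in\Omega$ put $\xi^w_x=q\,1_{u_x=w}-1$. For each fixed $w$ these variables satisfy the hypotheses of Lemma \ref{lem:chain}(ii).

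\begin{lemma}\label{lem:small}
$B\leq2(1+2q\sqrt\varepsilon)/\sqrt d$.
\end{lemma}
\begin{proof}
Since $\sum_i\phi_i(w)\phi_i(w')=q\,1_{w=w'}$, we have
\[
\sum_{i=1}^q\phi_i(w)PF_i(x)=\sum_yP(x,y)\,h(y)\,q\,1_{u_y=w}\leq1+P\xi^w(x).
\]
The first $d$ terms on the left add up to $\sqrt d\inner{w,b(x)}$. Bound the remaining terms by Cauchy--Schwarz and maximize over $w$. By \eqref{eq:net},
\[
\frac{\sqrt d}2\,|b(x)|\leq1+\Big(\sum_{w\in\Omega}\big(P\xi^w(x)\big)^2\Big)^{1/2}+\Big(q\sum_{i>d}\big(PF_i(x)\big)^2\Big)^{1/2}.
\]
Lemma \ref{lem:chain}(ii) gives $\EE\norm{P\xi^w}_2^2\leq q\varepsilon$. Lemma \ref{lem:chain}(i) and \eqref{eq:corr} give $\EE\norm{PF_i}_2^2\leq\varepsilon$ for $i>d$. So each of the two square roots has mean at most $q\sqrt\varepsilon$. \qed
\end{proof}

The next lemma shows that the hash function cannot align $b(x)$ with the label of $x$, even though it sees all the labels.

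\begin{lemma}\label{lem:decouple}
$1/K\leq B+3d\sqrt{q\varepsilon}$.
\end{lemma}
\begin{proof}
Summing \eqref{eq:corr} over $i\leq d$ gives
\begin{align*}
\frac1K&=\sqrt d\;\EE\sum_x\pi_xh(x)\inner{u_x,b(x)}\\
&\leq\sqrt d\;\EE\sum_x\pi_x|\inner{u_x,b(x)}|
=\sqrt d\;\EE\,\EE_w\sum_x\pi_x(1+\xi^w_x)\,|\inner{w,b(x)}|.
\end{align*}
By \eqref{eq:net}, $\sqrt d\,\EE_w|\inner{w,b(x)}|\leq|b(x)|$, so the term $1$ contributes at most $B$. For fixed $w$ we have $\inner{w,b(x)}=\sqrt d\,Pg(x)$, where $g(y)=h(y)\inner{w,u_y}\in[-1,1]$. By Lemma \ref{lem:chain}(ii), the term $\xi^w_x$ contributes at most $3d\sqrt{q\varepsilon}$. \qed
\end{proof}

\begin{proof}[of Theorem \ref{thm:main}(a)]
Since $K\geq1$, we may assume that $d=\lfloor\log_{100}(\chi_v(G)-1)\rfloor$ is at least $1$. Then $\varepsilon\leq100^{-d}$. Hence $q\sqrt\varepsilon\leq1$ and $3d\sqrt{q\varepsilon}\leq3d\,(0.3)^d\leq1/\sqrt d$. Lemmas \ref{lem:small} and \ref{lem:decouple} give $K\geq\sqrt d/7$. \qed
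\end{proof}

\paragraph{Tightness.}
Let $m\equiv1\pmod4$ and let $T_m$ be the Chebyshev polynomial. For such $m$ we have $T_m(\sin\theta)=\sin m\theta$, and so $T_m'(0)=m$.

\begin{lemma}\label{lem:rho}
There is a random variable $\rho\in[-1,1]$ with $\EE\rho=1/m$, with $\EE\rho^j=0$ for all odd $j$ in $[3,m]$, and with $\EE\rho^j\geq0$ for all $j$.
\end{lemma}
\begin{proof}
Write $m=2r+1$, so that $r$ is even. For $0\leq i\leq r$ let $t_i=\cos(i\pi/m)>0$ and $y_i=t_i^2$, and set
\[
c_i=\frac1{t_i}\prod_{l\neq i}\frac{y_l}{y_l-y_i}.
\]
Then $\sum_ic_it_i^{2s+1}$ is the value at $0$ of the polynomial of degree at most $r$ that interpolates $y^s$ at $y_0,\dots,y_r$. This value is $1$ for $s=0$ and $0$ for $1\leq s\leq r$. For $s>r$, the remainder formula for interpolation shows that it equals $(-1)^r\binom s{r+1}z^{s-r-1}\prod_iy_i$ for some $z\in[0,1]$, which is nonnegative.

The sign of $c_i$ is $(-1)^{r-i}=(-1)^i=T_m(t_i)$. Since $T_m$ is odd and has degree $m$, we get $\sum_i|c_i|=\sum_ic_iT_m(t_i)=T_m'(0)=m$. Let $\rho=(-1)^it_i$ with probability $|c_i|/m$. Then $\EE\rho^j=\frac1m\sum_ic_it_i^j$ for odd $j$, and the even moments are nonnegative. \qed
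\end{proof}

Let $p(z)=T_m(z/m)$ and let $f$ be $p$ truncated to $[-1,1]$. Expand $p=\sum_ja_jH_j$ in the orthonormal Hermite polynomials. Only odd $j\leq m$ occur. Put $\eta=e^{-m^2/6}$. In the next lemma, norms refer to a standard Gaussian variable $g$.

\begin{lemma}\label{lem:poly}
For all large $m$ we have $\norm{p-f}_2\leq\eta$, $\norm{p}_2\leq2$ and $a_1^2\geq1/3$.
\end{lemma}
\begin{proof}
For $|z|\leq m$ we have $|p(z)|\leq1$. For $|z|>m$ we have $|p(z)|\leq(2|z|/m)^m\leq e^{|z|}$. Thus, for large $m$,
\[
\norm{p-f}_2^2\leq\EE\big[e^{2|g|}1_{|g|>m}\big]\leq2e^2e^{-(m-2)^2/2}\leq\eta^2,
\]
and $\norm{p}_2\leq1+\eta$. As $m\to\infty$, $p(z)=\sin(m\arcsin(z/m))$ tends to $\sin z$. By dominated convergence, $a_1=\EE[gp(g)]\to\EE[g\sin g]=e^{-1/2}$. \qed
\end{proof}

We now define the vertices. Let $V=(\{\pm1\}^N)^N$, so that a vertex $x$ consists of $N$ blocks $x_1,\dots,x_N$. Put
\[
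M_j(x,y)=\frac1N\sum_{i=1}^N\Big(\frac{\inner{x_i,y_i}}N\Big)^j.
\]
Call a pair $(x,y)$ \emph{good} if $|M_j(x,y)-\EE\rho^j|\leq\eta$ for all odd $j\leq m$. For large $m$ a good pair has $x\neq y$, because $M_1(x,y)<1$.

\begin{lemma}\label{lem:hash}
Let $m$ be large. If $G$ is a graph on $V$ whose edges are good pairs and whose degrees are at most $\Delta$, then $K(G)\leq3m(1+14\Delta\eta)$.
\end{lemma}
\begin{proof}
Let $Z(x,y)=\inner{u_x,u_y}$ for unit vectors $u_x$. Choose a uniform index $i\in[N]$ and a standard Gaussian vector $\gamma$, and set
\[
Y_x=\inner{\gamma,\,x_i\otimes u_x}/\sqrt N,\qquad h(x)=f(Y_x).
\]
Given $i$, the variables $Y_x$ and $Y_y$ are standard Gaussians with correlation $Z(x,y)\inner{x_i,y_i}/N$. Therefore
\[
\EE[p(Y_x)p(Y_y)]=\sum_ja_j^2M_j(x,y)Z(x,y)^j.
\]
On a good pair, Lemmas \ref{lem:rho} and \ref{lem:poly} show that this is within $4\eta$ of $a_1^2Z(x,y)/m$. Replacing $p$ by $f$ changes the left side by at most $(\norm p_2+\norm f_2)\norm{p-f}_2\leq3\eta$. So on the edges,
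\[
Z(x,y)=\frac m{a_1^2}\big(\EE[h(x)h(y)]+R(x,y)\big)\qquad\text{with }|R|\leq7\eta.
\]
Claim 1 gives $\alpha_G(R)\leq14\Delta\eta$, and the lemma follows by subadditivity. \qed
\end{proof}

\begin{lemma}\label{lem:sparse}
Fix a large $m$ and an integer $k\geq2$. For all large $N$ there is a graph $G$ on $V$ whose edges are good pairs, whose degrees are at most $4096k^3$, and which has $\chi_v(G)\geq k+1$.
\end{lemma}
\begin{proof}
Define a distribution $\mu$ on pairs $(x,y)$ as follows. Choose $x$ uniformly, draw independent copies $\rho_1,\dots,\rho_N$ of $\rho$, and obtain $y_i$ from $x_i$ by applying the noise $U_{\rho_i}$. Both marginals are uniform. The transition operator is $(\EE U_\rho)^{\otimes N}$. Its eigenvalues are products of moments of $\rho$, so Lemma \ref{lem:rho} shows that $\mu$ is a positive semidefinite matrix. Under $\mu$, the variable $M_j$ has variance at most $1/N$ and its mean tends to $\EE\rho^j$. Hence $(x,y)$ is good with probability tending to $1$.

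Let $\varepsilon=1/(4k)$, $\Delta=64/\varepsilon^3=4096k^3$ and $n=|V|$. Draw $S=4n/\varepsilon^2$ independent pairs from $\mu$, and let $\hat\mu$ be their empirical distribution. By Hoeffding's inequality, with probability at least $1-2\cdot4^ne^{-2n}$ we have $|s^\top(\hat\mu-\mu)s'|\leq\varepsilon$ for all $s,s'\in\{\pm1\}^V$. In that case, Grothendieck's inequality and $\mu\succeq0$ give
\begin{equation}\label{eq:emp}
\sum_{x,y}\hat\mu(x,y)\inner{v_x,v_y}\geq-2\varepsilon\qquad\text{for all unit vectors }v_x.
\end{equation}

Discard a sample if it is not good, or if it shares a vertex with at least $\Delta$ other samples. The expected number of other samples that meet a given one is at most $4S/n=16/\varepsilon^2$. For large $N$, each sample is therefore discarded with probability at most $\varepsilon/4+\varepsilon/4$. With probability at least $1/2$, at most $\varepsilon S$ samples are discarded. Fix an outcome for which this and \eqref{eq:emp} both hold, and let the remaining samples be the edges of $G$.

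The degrees are at most $\Delta$. For any unit vectors, the sum of $\inner{v_x,v_y}$ over the remaining samples is at least $-3\varepsilon S$. So some edge has $\inner{v_x,v_y}\geq-3\varepsilon/(1-\varepsilon)\geq-1/k$. \qed
\end{proof}

\begin{proof}[of Theorem \ref{thm:main}(b)]
Take the least $m\equiv1\pmod4$ that is large enough for the lemmas and satisfies $e^{m^2/6}\geq14\cdot4096k^3$. Then $m=O(\sqrt{\log k})$. By Lemma \ref{lem:hash}, the graph of Lemma \ref{lem:sparse} has $K(G)\leq6m$. \qed
\end{proof}

\appendix

\section{Random Matrices}
\label{s:random}

Let $x_1,\dots,x_n$ be independent uniform points on the unit sphere of $\RR^d$, with $d\geq3$, and let $Z_{il}=\inner{x_i,x_l}$. We write $\alpha(\cdot)$ for $\alpha_G(\cdot)$ on the complete graph. It is shown in \cite{NMS} that $Z$ always has a Generalized $O(\log n)$-LSH, and that $\alpha=O(1)$ is possible when $d\geq Cn\log^2n$. In fact any polynomial dimension $d=n^{\Omega(1)}$ suffices for a constant, and the constant can be identified.

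For odd $m$ and a standard Gaussian variable $g$, define
\[
\alpha_m=\Big(\min_{R\in\mathrm{span}(H_2,\dots,H_m)}\EE|g-R(g)|\Big)^{-2}.
\]
Thus $\alpha_1=\pi/2$, and Lemma \ref{lem:beta} gives $m\leq\alpha_m\leq36m$.

\begin{theorem}\label{thm:random}
Let $n/d\to\infty$.

\noindent(a) If $\log n/\log d$ tends to a limit in $(m,m+2)$, where $m$ is odd, then $\alpha(Z)\to\alpha_m$ in probability.

\noindent(b) With probability tending to $1$,
\[
\alpha(Z)=\Theta\Big(\min\Big\{d,\;\frac{\log n}{\log(2+d/\log n)}\Big\}\Big).
\]
Both statements also hold for the best binary Generalized $\alpha$-LSH, and (b) holds for every alphabet.
\end{theorem}

The case $d\approx\log n$ recovers the clique bound of \cite{AMMN}. The staircase in (a) has the same origin as the one found for kernel regression in \cite{GMMM}: the sample detects harmonics of degree $j$ only once $n$ exceeds $d^j$.

Let $\HH_j$ be the space of spherical harmonics of degree $j$. Its dimension $N_j$ is nondecreasing in $j$, and $N_j\geq(d/j)^j$ for $j\geq2$. Also $D_m=\sum_{j\leq m}N_j\leq(e(1+d/m))^m$. The reproducing kernel of $\HH_j$ is $N_jQ_j(\inner{x,y})$, where $Q_j(1)=1$, $|Q_j|\leq1$ and $\EE_y Q_j(\inner{x,y})^2=1/N_j$. Let $t\in\HH_1$ be $\sqrt d$ times the first coordinate. For odd $m$ put
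\[
\beta=\beta_{m,d}=\min\{\norm{\phi}_1\;:\;\phi\in t+\HH_2+\dots+\HH_m\}\leq1.
\]

\begin{lemma}\label{lem:beta}
We have $\frac{md}{d+m-1}\leq\beta^{-2}\leq36m$, and every minimizer satisfies $\norm\phi_2\leq4^m$. For fixed $m$, $\beta^{-2}\to\alpha_m$ as $d\to\infty$.
\end{lemma}
\begin{proof}
The choice $\phi=t^m/\EE t^{m+1}$ and Cauchy--Schwarz give
\[
\beta^2\leq\EE t^{m-1}/\EE t^{m+1}=(d+m-1)/(md).
\]
Every $Y\in\HH_j$ satisfies $\norm Y_4\leq3^{j/2}\norm Y_2$ \cite{Beckner}. So a minimizer has $\norm\phi_4\leq2^m\norm\phi_2$, and H\"older's inequality gives $\norm\phi_2\leq4^m\beta$. Since $\EE t^4\leq3$ and $\PP(|t|>s)\leq2e^{-s^2/2}$, we have $\norm{t1_{|t|>s}}_2\leq2e^{-s^2/8}$. With $s=4\sqrt m$,
\[
1=\inner{\phi,t}\leq s\beta+4^m\beta\cdot2e^{-s^2/8}\leq6\sqrt m\,\beta.
\]

By averaging over rotations that fix $t$, we may take $\phi=p_1(t)+\sum_{j=2}^mc_jp_j(t)$, where the $p_j$ are the orthonormal polynomials for the law of $t$. As $d\to\infty$, this law converges to the Gaussian law together with all moments, and $p_j\to H_j$. The norms $c\mapsto\EE|\sum_{j=1}^mc_jp_j(t)|$ on $\RR^m$ therefore converge pointwise to their Gaussian counterpart, and hence uniformly on the unit sphere. The minima converge as well. \qed
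\end{proof}

\begin{lemma}\label{lem:rlower}
There is a random variable $W\geq0$, depending only on the sample, with $\EE W\leq C4^m\sqrt{D_m/n}$, such that every binary Generalized $\alpha$-LSH for $Z$ satisfies $\min\{1,\alpha^{-1/2}\}\leq\beta+W$.
\end{lemma}
\begin{proof}
We may increase $\alpha$ so that $\alpha\geq1$. Then $\EE_h[hh^\top]=Z/\alpha+a\mathbf1\mathbf1^\top+bI$ with $|a|\leq2$ and $|b|\leq3$. The functional $L_h(\psi)=\frac1n\sum_ih(i)\psi(x_i)$ satisfies
\[
\EE_hL_h(\psi)^2=\frac1\alpha\Big|\frac1n\sum_i\psi(x_i)x_i\Big|^2+a\Big(\frac1n\sum_i\psi(x_i)\Big)^2+b\cdot\frac1{n^2}\sum_i\psi(x_i)^2.
\]
Let $\psi\in\HH_j$ have unit norm. If $j\geq1$, the quantities multiplying $a$ and $b$ have mean $1/n$ over the sample. If $j\geq2$, so does the quantity multiplying $1/\alpha$. Summed over an orthonormal basis of $\HH_1$, this last quantity equals $d\norm{\frac1n\sum_ix_ix_i^\top}_F^2\geq1$.

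Let $A_h$ and $B_h$ be the norms of $L_h$ on $\HH_1$ and on $\HH_2+\dots+\HH_m$. We have shown that $\EE_hA_h^2\geq1/\alpha-Y_1$ and $\EE_hB_h^2\leq Y_2$, where $Y_1,Y_2\geq0$ depend only on the sample and have means at most $6D_m/n$.

Let $Y_3$ be the supremum of $\frac1n\sum_i|\psi(x_i)|-\norm\psi_1$ over $\psi$ of degree at most $m$ with $\norm\psi_2\leq1$. Symmetrization and \eqref{eq:contr} give $\EE Y_3\leq4\sqrt{D_m/n}$. For each $h$, rotate a minimizer $\phi$ so that $L_h$ takes the value $A_h$ on its linear part. Then
\[
A_h\leq L_h(\phi)+4^mB_h\leq\beta+4^mY_3+4^mB_h.
\]
Taking $L_2$ norms over $h$ proves the lemma with $W=\sqrt{Y_1}+4^m(Y_3+\sqrt{Y_2})$. \qed
\end{proof}

Let $E_j$ be the matrix with entries $Q_j(Z_{il})$ off the diagonal and $0$ on it. For matrices, $\norm\cdot$ denotes the operator norm.

\begin{lemma}\label{lem:rupper}
There is a random variable $W'\geq0$ with $\EE W'\leq2\sup_{j\geq m+2}\EE\norm{E_j}$ such that $\alpha(Z)\leq\beta^{-2}(1+W')$. Moreover, $\alpha(Z)\leq d$ always holds.
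\end{lemma}
\begin{proof}
We first use Krivine's method \cite{Krivine} to show that $\alpha(X)\leq2\norm X$ for every symmetric $X$ with zero diagonal. Suppose $\norm X\leq1/2$. The operator norm is submultiplicative under entrywise products, so the entrywise sine of $\pi X/2$ has norm at most $\sinh(\pi/4)<1$. Adding $I$ gives a Gram matrix of unit vectors, and random hyperplane rounding of these vectors realizes $X$.

By duality there is a function $f$ on the sphere with $|f|\leq1$ and $\inner{f,t}=\beta$ that is orthogonal to $\HH_2,\dots,\HH_m$. By averaging, we may take it to be an odd function of $t$. Let $c_j$ be the squared norm of its component in $\HH_j$, so that $\sum c_j\leq1$. Put $h(i)=f(Ox_i)$ for a uniformly random orthogonal matrix $O$. Off the diagonal, $\EE[hh^\top]=\beta^2Z+X$, where $X=\sum_{j\geq m+2}c_jE_j$. Hence $\beta^2\alpha(Z)\leq1+\alpha(-X)\leq1+2\norm X$.

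For the last statement, take $h(i)=\inner{x_i,w}$ with $w$ uniform on the sphere. \qed
\end{proof}

\begin{proof}[of Theorem \ref{thm:random}]
Our upper bounds use no shift, and our lower bounds allow one. Passing from an arbitrary alphabet to a binary one costs a factor of $2$, as in Claim 2. This accounts for the last sentence of the theorem.

(a) Since $D_m=O(d^m)=o(n)$ and $\alpha_m\geq\alpha_1>1$, the lower bound follows from Lemmas \ref{lem:beta} and \ref{lem:rlower}. For the upper bound we show that $\EE\norm{E_j}\to0$ uniformly in $j\geq m+2$.

We use \cite[Theorem 5.62]{Ver}: if $v_1,\dots,v_n$ are independent random unit vectors in $\RR^N$, where $N\geq n$ and $\EE v_iv_i^\top=I/N$, then their Gram matrix $\Gamma$ satisfies
\[
\EE\norm{\Gamma-I}\leq C\Big(\log n\cdot\EE\max_i\sum_{l\neq i}\Gamma_{il}^2\Big)^{1/2}.
\]
This applies to $\Gamma=I+E_j$ with $N=N_j$.

Laplace's formula reads $Q_j(z)=\EE(z+\mathrm i\sqrt{1-z^2}\,w)^j$, where $w$ is a coordinate of a uniform unit vector in $\RR^{d-1}$. It gives $Q_j(z)^2\leq z^2+1/(d-1)$. So with probability at least $1-2n^2e^{-\sqrt d/2}$, every off-diagonal $\Gamma_{il}^2$ is at most $\sigma=2/\sqrt d$. Given $x_i$, the variables $\min\{\Gamma_{il}^2,\sigma\}/\sigma$ are independent, lie in $[0,1]$, and have means at most $1/(\sigma N_j)$. The exponential of their sum thus has mean at most $e^{2n/(\sigma N_j)}$. Therefore
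\[
\EE\max_i\sum_{l\neq i}\Gamma_{il}^2\leq\sigma\log n+\frac{2n}{N_{m+2}}+2n^3e^{-\sqrt d/2}=o\Big(\frac1{\log n}\Big).
\]
Lemmas \ref{lem:beta} and \ref{lem:rupper} finish the proof of (a).

(b) Put $L=\log n$, $\lambda=\log(2+d/L)$ and $\nu=\min\{d,L/\lambda\}$. For large $n$ we have $\lambda\leq L$.

For the lower bound, first take $m=1$ in Lemma \ref{lem:rlower}. Since $\sup_{d\geq3}\beta_{1,d}<1$, this gives $\alpha\geq1$ with probability tending to $1$. So we may assume $c\nu\geq1$, where $c$ is a small constant. Let $m$ be the largest odd integer not exceeding $c\nu$. Then
\[
\log(16^mD_m)\leq\frac{cL}\lambda\log\Big(16e\Big(1+\frac{d\lambda}{cL}\Big)\Big)\leq\frac{cL}\lambda\Big(\log\frac{16e}c+2\lambda\Big)\leq\frac L2.
\]
Hence $\EE W=O(n^{-1/4})=o(\beta)$. As $m\leq d$, we have $\beta^{-2}\geq m/2$, and so $\alpha=\Omega(\nu)$.

For the upper bound, if $d\leq100L$ then $\nu=\Theta(d)$, and $\alpha(Z)\leq d$ suffices. Otherwise let $j=m+2$ be the least odd integer that is at least $6L/\lambda$. Then $j\leq8L/\lambda\leq2L$, so $N_j\geq(d/(2L))^j\geq e^{j\lambda/2}\geq n^3$. Bounding the operator norm by the Frobenius norm gives $\EE\norm{E_l}\leq n/\sqrt{N_l}\leq n^{-1/2}$ for all $l\geq j$. By Lemmas \ref{lem:beta} and \ref{lem:rupper}, $\alpha(Z)\leq72m=O(\nu)$ with probability tending to $1$. \qed
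\end{proof}

\end{document}
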